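# Likelihood Ratio Tests for a Feedback Edge in Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to test for feedback is to add to a recursive structural equation model one edge that closes a directed cycle, and to refer the likelihood ratio statistic to the $\chi^2_1$ distribution. We determine when this is correct for Gaussian models whose errors on the loop are uncorrelated with all other errors. At generic null distributions the limit law is $\chi^2_1$, $\frac12\chi^2_0+\frac12\chi^2_1$ or zero, and the case can be read off the graph. In the second case the feedback coefficient is estimated at rate $N^{-1/4}$, and block-coordinate descent started at the null fit never moves. We then characterize the graphs for which the $\chi^2_1$ test is valid at every null distribution. Finally, for loops that involve $n$ variables, the largest possible mean of the limit law is of exact order $n^{3/2}$, although only one parameter is tested.

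## 1. Introduction

Linear structural equation models (SEMs) describe each of several variables as a noisy linear function of the others (Bollen, 1989). A basic modeling decision is whether the equations can be ordered recursively or must allow for feedback. In its simplest form, this is a choice between two nested models whose graphs differ in a single edge that closes a directed cycle.

Drton, Fox and Wang (2016) developed a block-coordinate descent (BCD) algorithm for fitting cyclic SEMs. In their Section 5.1 they applied it to such a pair of models for a protein-signaling network. They started the algorithm for the larger model at the fit of the smaller one. Concerned about singularities, they backed up the $\chi^2_1$ calibration by subsampling. Their analysis prompts the question studied here: *for which graphs does a feedback edge cost one degree of freedom?*

Counting parameters does not settle this. The singularities of the larger model have measure zero, but so does the null hypothesis. Consider

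$$1\to2\to4,\qquad 1\to3\to4,\qquad\text{with tested edge }4\to1. \tag{1.1}$$

Here the limit is $\chi^2_1$ at generic null distributions, yet the test exceeds every nominal level when the variables are independent. If $1\to4$ is added to both graphs, the test becomes valid, but at almost every null distribution its limit is $\frac12\chi^2_0+\frac12\chi^2_1$.

We answer the question for all loops that are recursive under the null hypothesis, with no restriction on the rest of the graph. Theorem 1 classifies the generic limit laws, and Theorem 2 characterizes validity at all null distributions. Theorem 3 shows that a single edge can inflate the statistic to order $n^{3/2}$, and no further. We also find exactly when starting BCD at the null fit makes it stall, and we prove that $\chi^2_1$ is the correct limit in the protein example at every null distribution.

The closest earlier work is that of Drton (2009), who showed that Chernoff's (1954) theorem applies to all semi-algebraic models. His Example 3.6 treats the goodness of fit of one cyclic model on four nodes. Améndola et al. (2020) proved that graphs with at most one edge per pair of nodes give models of the expected dimension. Rotnitzky et al. (2000) developed general theory for singular information matrices, in which the rate $N^{-1/4}$ and the half-and-half mixture appear. Theorem 2 is analogous to the bounds of Wang and Zivot (1998) for regression with weak instruments. We know of no earlier graphical classification for tests of feedback.

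Our proofs borrow three ideas. Plane rotations were used to study equivalence of cyclic models by Ghassami et al. (2020). Reversal of cycles goes back to Richardson (1996) and Lacerda et al. (2008). Comparison of graphical models through their tangent cones at independence is a theme of Evans (2020).

Section 2 sets up the testing problem, and Section 3 derives equations for the cyclic model. The main results are in Section 4. Section 5 treats two examples outside their scope, and Section 6 concludes.

## 2. Linear structural equation models

### 2.1. Basics

Let $G$ be a mixed graph with vertex set $V$. The model $\mathbf N(G)$ consists of the laws of the solutions of $Y=BY+\epsilon$ with $\epsilon\sim\mathcal N(0,\Omega)$. Here $I-B$ is invertible, and $B=(\beta_{kp})$ has $\beta_{kp}=0$ unless $p\to k$. The matrix $\Omega=(\omega_{kl})$ is positive definite, with $\omega_{kl}=0$ for $k\ne l$ unless $k\leftrightarrow l$.

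Given $N$ observations with positive definite sample covariance matrix $S$, put

$$\ell(B,\Omega)=\log\det(I-B)^2-\log\det\Omega-\operatorname{tr}\{(I-B)^T\Omega^{-1}(I-B)S\}.$$

For a subgraph $G_0$, the likelihood ratio statistic is $\lambda_N=N(\sup_G\ell-\sup_{G_0}\ell)$.

### 2.2. Recursive loops

Let $G$ arise from $G_0$ by adding a directed edge that lies on a directed cycle of $G$. The *loop* $C$ is the strongly connected component of $G$ that contains this edge. Until Section 5 we assume:

**(R)** The subgraph of $G_0$ induced by $C$ is acyclic, and no node of $C$ is incident to a bi-directed edge.

This holds whenever $G_0$ is an acyclic digraph.

Every node of $C$ lies on a directed path in $G_0$ from the head of the new edge to its tail. Labeling $C=\{1,\dots,c\}$ in a topological order of $G_0$ therefore makes the new edge $c\to1$. The *inputs* $X$ are the nodes outside $C$ with a child in $C$, and we label them by integers $p\le0$. Put $W=X\cup C$ and $n=|W|$.

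Parents $\operatorname{pa}(k)$, children, adjacency and the families $\operatorname{fa}(k)=\operatorname{pa}(k)\cup\{k\}$ always refer to $G_0$. The families in $G$ are

$$F_1=\operatorname{fa}(1)\cup\{c\},\qquad F_k=\operatorname{fa}(k)\quad(2\le k\le c).$$

Our criteria use two notions, both computable in $\mathcal O(n^3)$ operations.

- The loop is **covered** if $\operatorname{pa}(1)=X$ and $\operatorname{fa}(1)\subseteq\operatorname{pa}(k)$ for $k=2,\dots,c$. For $c=2$ this is the notion of a covered edge (Chickering, 1995).
- Distinct nodes $k\in C$ and $p\in W$ form an **open pair** if they are non-adjacent and lie in a common set $F_l$, $l\in C$. We write $\nu$ for the number of unordered open pairs.

**Example 1.** The loop in (1.1) is not covered, and its open pairs are $\{1,4\}$ and $\{2,3\}$. With $1\to4$ added, it is covered and $\nu=1$.

### 2.3. Likelihood inference

Since $C$ is a strongly connected component, $\det(I-B)$ is the product of its principal minors on $C$ and $V\setminus C$. By (R), $\ell$ thus splits as in Tian (2005). One summand involves only parameters with heads outside $C$ and cancels from $\lambda_N$. The other is

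$$\ell_C(Q)=\log\det(Q_{C,C})^2-\operatorname{tr}(QS_{W,W}Q^T),\qquad Q=\Omega_{C,C}^{-1/2}(I-B)_{C,W}.$$

Let $\mathcal Q$ be the set of $C\times W$ matrices with $Q_{C,C}$ invertible and row $k$ supported on $F_k$. Up to row signs, the parameters of $G$ give the dense subset of $\mathcal Q$ on which all $Q_{kk}\neq0$. We may therefore maximize over $\mathcal Q$.

Let $\mathcal R$ be the set of $C\times W$ matrices with $R_{kk}>0$ and $R_{kp}=0$ for $p>k$. It parametrizes all Gaussian regressions of $Y_C$ on $Y_X$, through the requirement that $RY_W$ be standard normal and independent of $Y_X$. Each $Q\in\mathcal Q$ factors uniquely as $Q=OR$ with $O$ orthogonal and $R\in\mathcal R$, and $\ell_C(Q)=\ell_C(R)$. With

$$\mathcal I=\{(k,p)\in C\times W:\ p<k,\ p\notin\operatorname{pa}(k)\},$$

the two hypotheses become

$$\mathcal M_0=\{R\in\mathcal R:R_{\mathcal I}=0\},\qquad \mathcal M=\{R\in\mathcal R: OR\in\mathcal Q\text{ for some orthogonal }O\}.$$

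Both sets are semi-algebraic and closed in $\mathcal R$.

No input is a descendant of $C$. Under a null distribution, $Y_X$ is therefore independent of $\epsilon_C$, and the true regression is a point $R^0\in\mathcal M_0$. Let $T_0$ and $T$ be the tangent cones of $\mathcal M_0$ and $\mathcal M$ at $R^0$. Let $d$ be the distance given by the Fisher information, and let $Z$ be centered Gaussian with the inverse information as covariance. Chernoff's theorem for semi-algebraic sets (Drton, 2009, Theorem 2.6, Lemma 3.3, Remarks 2.8, 2.9 and 3.4) gives

$$\lambda_N\ \xrightarrow{d}\ \lambda_\infty=d(Z,T_0)^2-d(Z,T)^2. \tag{2.1}$$

Moreover, if $\hat R$ maximizes $\ell_C$ over $\mathcal M$, then $\sqrt N(\hat R-R^0)$ converges in law to the projection of $Z$ onto $T$.

## 3. Equations for the cyclic model

### 3.1. A chain of rotations

We use row vectors, with canonical basis $e_k$. For angles $\theta=(\theta_2,\dots,\theta_c)$, set $u_1=e_1$ and $u_k=\cos\theta_k\,u_{k-1}+\sin\theta_k\,e_k$. Let $O_\theta$ be the orthogonal matrix with

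$$\text{row }1=u_c,\qquad \text{row }k=\cos\theta_k\,e_k-\sin\theta_k\,u_{k-1}\quad(k\ge2). \tag{3.1}$$

Note that the first $k-1$ coordinates of $u_c$ form a multiple of $u_{k-1}$, and its $k$-th coordinate is a multiple of $\sin\theta_k$.

**Lemma 1.** *If $Q=OR\in\mathcal Q$, then $O=O_\theta$ for some $\theta$, up to the sign of the first row.*

*Proof.* Since $O=Q_{C,C}R_{C,C}^{-1}$, its row $k\ge2$ is supported on $\{1,\dots,k\}$. Suppose that $u_{k-1}$ and rows $2,\dots,k-1$ form an orthonormal basis of $\mathbb R^{k-1}$, as is true for $k=2$. Then row $k$ is a unit vector in the span of $u_{k-1}$ and $e_k$. This defines $\theta_k$ and continues the induction. The remaining row is $\pm u_c$. ∎

For $R\in\mathcal R$, let $h$ be the last row of $R_{C,C}^{-1}$. For $2\le k\le c+1$, put

$$s_k=\sum_{1<l<k}h_l^2,\qquad m_{kp}=\sum_{1<l<k}h_lR_{lp}.$$

Because $hR_{C,C}=e_c$, we have

$$m_{c+1,p}=0\qquad(1<p<c). \tag{3.2}$$

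If $Q=OR\in\mathcal Q$, the first row of $Q_{C,C}$ is $Q_{11}e_1+Q_{1c}e_c$. Hence the first row of $O$ has the form

$$(b,\ ah_2,\ \dots,\ ah_c),\qquad a=Q_{1c}. \tag{3.3}$$

**Proposition 1.** *A matrix $R\in\mathcal R$ has a representation $OR\in\mathcal Q$ with $b\neq0$ and $a/b=\tau$ if and only if*

$$(1+\tau^2s_k)R_{kp}=\tau h_k(R_{1p}+\tau m_{kp}),\qquad (k,p)\in\mathcal I,\ k\ge2, \tag{3.4}$$

$$R_{1p}=-\tau m_{c+1,p},\qquad (1,p)\in\mathcal I. \tag{3.5}$$

*The matrices that solve these equations for some real $\tau$ are dense in $\mathcal M$.*

*Proof.* Let $b\ne0$. The first row of $O$ is proportional to $(1,\tau h_2,\dots,\tau h_c)$. By Lemma 1 and orthogonality to the first row, row $k\geq2$ is proportional to

$$(1+\tau^2s_k)e_k-\tau h_k(1,\tau h_2,\dots,\tau h_{k-1},0,\dots,0).$$

Conversely, for any $(\tau,R)$ these $c$ vectors are nonzero and mutually orthogonal, so normalizing them gives an orthogonal $O$. On the columns in $C$, the first row of $OR$ is proportional to

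$$(1-\tau h_1)R_{11}e_1+\tau e_c. \tag{3.6}$$

The remaining zeros required for $OR\in\mathcal Q$ are exactly (3.4) and (3.5).

Finally, $b=\pm\prod_k\cos\theta_k$ and $Q_{kk}=R_{kk}\cos\theta_k$ for $k\ge2$. So $b\neq0$ on a dense subset of $\mathcal Q$, and $R$ depends continuously on $Q$. ∎

### 3.2. Gaps

A *gap* of $p\in W$ is a maximal nonempty interval $J\subseteq\{2,\dots,c\}$ with $(k,p)\in\mathcal I$ for all $k\in J$. It is *inert* if $p\ge2$ and $c\in J$, and *active* otherwise. The loop is covered if and only if $\operatorname{pa}(1)=X$ and no $p\le1$ has a gap.

**Lemma 2.** *Let $(\tau,R)$ solve (3.4), and let $J$ be a gap of $p$. Then $(R_{kp})_{k\in J}$ is a multiple of $(h_k)_{k\in J}$. It is zero if $J$ is inert.*

*Proof.* Put $\mu_k=(R_{1p}+\tau m_{kp})/(1+\tau^2s_k)$. For $k\in J$, equation (3.4) reads $R_{kp}=\tau h_k\mu_k$. Hence

$$(1+\tau^2s_{k+1})\mu_{k+1}=(1+\tau^2s_k)\mu_k+\tau h_kR_{kp}=(1+\tau^2s_{k+1})\mu_k.$$

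So $\mu_k$ is constant on $J$. For an inert gap, the constant is $\mu_{c+1}$, which vanishes by (3.2) and $R_{1p}=0$. ∎

The next lemma is proved in Appendix A.

**Lemma 3.** *We have $\nu=0$ if and only if $\operatorname{pa}(1)=X$ and there is no active gap. In particular, a loop with $\nu=0$ is covered.*

**Example 2.** For the covered loop in Example 1, $\mathcal I=\{(3,2)\}$ and

$$R_{32}=\frac{\tau^2h_2h_3R_{22}}{1+\tau^2h_2^2}.$$

Weak feedback of either sign thus moves the distribution to the same side of the null hypothesis.

## 4. Properties of the likelihood ratio test

### 4.1. Generic null distributions

Fix null parameters, and let $A_l=[(I-B_{C,C})^{-1}]_{cl}$ be the total effect of $l$ on $c$. For $J\subseteq\{2,\dots,c\}$, define

$$\phi_p(J)=\sum_{l\in J}A_l\beta_{lp}.$$

This is the sum of the weights of the directed paths from $p$ to $c$ whose second node is in $J$. At $R^0$ we have $h_l=A_l\sqrt{\omega_{ll}}$. Using (3.2) for the second formula, we obtain

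$$m_{kp}=-\phi_p(\{2,\dots,k-1\})\quad(p\le1),\qquad m_{kp}=\phi_p(\{k,\dots,c\})\quad(1<p<k\le c). \tag{4.1}$$

Call the null distribution *generic* if the following hold.

**(G1)** The coefficients of all edges of $G_0$ into $C$ are nonzero, and $\phi_p(J)\neq0$ whenever $J$ contains a child of $p$.

**(G2)** For distinct $p,p'\in\operatorname{fa}(1)$ and all $k,k'$, we have $m_{kp}/R^0_{1p}\ne m_{k'p'}/R^0_{1p'}$ whenever $p$ has a child in $\{2,\dots,k-1\}$.

These conditions exclude a proper algebraic set of coefficients. Indeed, distinct paths give distinct monomials, and the left side in (G2) depends on a coefficient $\beta_{lp}$ that is absent from the right side. Condition (G1) implies $h_k\neq0$ for $k\ge2$.

The cyclic model may represent a null distribution in more than one way, and a further representation could enlarge $T$. The next lemma shows that this can occur only for very special graphs.

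**Lemma 4.** *Let $\nu\ge1$ and let $R^0$ be generic. Suppose $OR^0\in\mathcal Q$ with $a\ne0$ in (3.3). Then $\operatorname{pa}(1)=X$, there is exactly one active gap, and it belongs to a node $p\le1$.*

*Proof.* If $(1,p)\in\mathcal I$, the $(1,p)$ entry of $OR^0$ is $am_{c+1,p}$. This is nonzero by (G1), since the input $p$ has a child in $\{2,\dots,c\}$. Hence no such $p$ exists, and $\operatorname{pa}(1)=X$.

Now let $(k,p)\in\mathcal I$, so $k\ge2$. As $ah_k\ne0$, we have $\sin\theta_k\ne0$. Both $R^0$ and $OR^0$ vanish at $(k,p)$, so (3.1) gives $(u_{k-1}R^0)_p=0$. For $k=2$ this would mean $R^0_{1p}=0$ with $p\in\operatorname{fa}(1)$, which is false. Thus every $p\le1$ is a parent of $2$. In general it implies

$$bR^0_{1p}+am_{kp}=0. \tag{4.2}$$

If $p\ge2$, then (4.2) says $m_{kp}=0$. By (4.1) and (G1), $p$ has no child in $\{k,\dots,c\}$, so the gap containing $k$ is inert.

If $p\le1$, then (4.2) says $m_{kp}/R^0_{1p}=-b/a$. By (G2), at most one such $p$ has a gap. By (G1), $m_{kp}$ takes different values on different gaps of $p$, because a child of $p$ lies between them. Hence there is at most one active gap. Lemma 3 shows that there is one. ∎

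**Theorem 1.** *Assume (R), and let the null distribution be generic.*

1. *If the loop is not covered, then $\lambda_\infty\sim\chi^2_1$.*
2. *If the loop is covered and $\nu\ge1$, then $\lambda_\infty\sim\frac12\chi^2_0+\frac12\chi^2_1$. With probability tending to one, $\ell_C$ attains its maximum over the parameters of $G$, and $\sqrt N\,\hat\beta_{1c}^{\,2}\xrightarrow{d}\kappa\max(\zeta,0)$ for a constant $\kappa>0$ and $\zeta\sim\mathcal N(0,1)$.*
3. *If $\nu=0$, then $\lambda_N=0$ for all data.*

*Proof.* In case 3, Proposition 1 and Lemmas 2 and 3 give $\mathcal M=\mathcal M_0$. Let $\nu\ge1$ from now on.

*(a) Solutions with small $\tau$.* Write $R=(R_{\mathcal F},R_{\mathcal I})$, where $\mathcal F$ indexes the entries that are free in $\mathcal M_0$. At $\tau=0$, equations (3.4) and (3.5) read $R_{\mathcal I}=0$. By the implicit function theorem, their solutions near $(0,R^0)$ are given by

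$$R_{\mathcal I}=\tau f(\tau,R_{\mathcal F})$$

with $f$ analytic. The vector $v=f(0,R^0_{\mathcal F})$ has entries

$$v_{1p}=-m_{c+1,p},\qquad v_{kp}=h_kR^0_{1p}\quad(k\ge2).$$

If the loop is not covered, then $v\ne0$ by (G1). These solutions then have tangent cone $T_0+\mathbb Rv$.

If the loop is covered, every $(k,p)\in\mathcal I$ has $p\ge2$, so $R_{1p}$ vanishes identically in (3.4). Therefore

$$R_{\mathcal I}=\tau^2g(\tau,R_{\mathcal F}), \tag{4.3}$$

where $g$ is analytic and $w=g(0,R^0_{\mathcal F})$ has entries $w_{kp}=h_km_{kp}$. Lemma 3 provides an active gap, on which $w$ is nonzero by (4.1) and (G1). The tangent cone of these solutions is $T_0+[0,\infty)w$.

*(b) Other solutions.* Suppose first that every representation $OR^0\in\mathcal Q$ has $a=0$, and thus $|b|=1$. By compactness of the orthogonal group, $\tau\to0$ in any representations of points $R\to R^0$ of $\mathcal M$. So $T$ is the cone found in (a).

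Otherwise Lemma 4 applies, and the loop is not covered. Let $J$ be the unique active gap and $p$ its node. By Lemma 2 and density, for $R\in\mathcal M$ near $R^0$ the vector $R_{\mathcal I}$ is supported on $J\times\{p\}$ and is there a multiple of $(h_k)_{k\in J}$. The latter is continuous in $R$, and at $R^0$ it is a nonzero multiple of $v$. Hence $T\subseteq T_0+\mathbb Rv$, and $T$ is again the cone found in (a).

*(c) Limit laws.* By (2.1), adding a line to $T_0$ gives $\lambda_\infty=\zeta^2$, and adding a half-line gives $\max(\zeta,0)^2$.

In case 2, every representation of $\hat R$ has $\hat\tau\to0$ in probability. With probability tending to one, it therefore has nonzero diagonal and defines parameters of $G$. The projection of $Z$ onto $T$ has $\mathcal I$-part $\kappa'\max(\zeta,0)w$ with $\kappa'>0$. So (4.3) gives $\sqrt N\hat\tau^2\xrightarrow{d}\kappa'\max(\zeta,0)$. By (3.6), $\beta_{1c}=-\tau/\{(1-\tau h_1)R_{11}\}$, and the claim follows. ∎

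Delete the edge $4\to2$ in Example 3.6 of Drton (2009) to obtain a null model. In his notation, the exceptional equation $\beta_{31}+\beta_{32}\beta_{21}=0$ found there is one of the equalities excluded by (G2).

### 4.2. Validity at all null distributions

For fixed $N$, the rejection probability is continuous in the covariance matrix $\Sigma$. Discarding non-generic null distributions therefore does not reduce the size of the test, and we must examine them too.

We now use the coordinates $\Gamma=R_{C,C}^TR=Q_{C,C}^TQ$. The map $R\mapsto\Gamma$ is a diffeomorphism onto the $C\times W$ matrices with symmetric positive definite block $\Gamma_{C,C}$. For $k\in C$ and $p\in W$, let $e_{kp}$ be the restriction of $e_k^Te_p+e_p^Te_k$ to the rows in $C$.

Consider $\Sigma=I$. The score in direction $e_{kp}$ is $\delta_{kp}-Y_kY_p$, so these directions, indexed by unordered pairs, are orthogonal. The standardized coordinates $Z_{kp}$ of $Z$ are thus independent $\mathcal N(0,1)$. The space $T_0$ is spanned by the $e_{kp}$ with $p\in\operatorname{fa}(k)$.

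Any $Q=(0\ \ O)\in\mathcal Q$ with $O$ orthogonal represents $\Sigma=I$. Differentiating $\Gamma$ at $Q$ gives

$$T\ \supseteq\ \operatorname{span}\Big\{\sum_kO_{lk}e_{kp}:\ l\in C,\ p\in F_l\Big\}. \tag{4.4}$$

In particular, let $\gamma$ be a directed cycle through $c\to1$. Take the permutation matrix whose row $l$ is $e_k$ if $k\to l$ is on $\gamma$, and $e_l$ if $l$ is not on $\gamma$. Then

$$T\ \supseteq\ \operatorname{span}\{e_{kp}:\ k\to l\text{ on }\gamma,\ p\in F_l\}. \tag{4.5}$$

Appendix B.1 deduces the following.

**Lemma 5.** *If $\nu\ge2$, then at $\Sigma=I$ the cone $T$ contains the plane spanned by the vectors $e_{kp}$ of two distinct open pairs.*

**Theorem 2.** *Assume (R).*

1. *At every null distribution, $\lambda_\infty$ is stochastically no larger than $\chi^2_\nu$.*
2. *If $\nu\ge2$, then at $\Sigma=I$ the ratio $P(\lambda_\infty>x)/P(\chi^2_1>x)$ tends to infinity with $x$. If also $1\notin\operatorname{pa}(c)$, it exceeds one for every $x>0$.*

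*Consequently, the $\chi^2_1$ test is asymptotically valid at all null distributions and all levels if and only if $\nu\le1$.*

*Proof.* On $\mathcal M$, the entry $\Gamma_{kp}=\sum_lQ_{lk}Q_{lp}$ vanishes unless $k$ and $p$ lie in a common $F_l$. With $d_0=\dim T_0$, the cone $T$ therefore lies in a linear space of dimension $d_0+\nu$ that contains $T_0$. This proves the first claim.

For a linear space $L\subseteq T$, write $Z_L$ for the projection of $Z$ onto $L$. Then (2.1) gives

$$\lambda_\infty\ge\|Z_L\|^2-\|Z_{T_0}\|^2. \tag{4.6}$$

For the plane in Lemma 5, the two terms are independent $\chi^2_2$ and $\chi^2_{d_0}$ variables. Thus $P(\lambda_\infty>x)\ge2^{-d_0/2}e^{-x/2}$, whereas $P(\chi^2_1>x)\sim\sqrt{2/(\pi x)}\,e^{-x/2}$.

If $1\notin\operatorname{pa}(c)$, then $\{1,c\}$ is open. By (4.4) with $O=I$, we have $T\supseteq T_0+\mathbb Re_{1c}$, so $\lambda_\infty\ge Z_{1c}^2$. Lemma 5 gives another open pair whose axis lies in $T$. For $Z$ on that axis, $\lambda_\infty=\|Z\|^2$ and $Z_{1c}=0$. By continuity, the event $\{Z_{1c}^2<x<\lambda_\infty\}$ has positive probability for every $x>0$. ∎

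### 4.3. The worst case

The number $\nu$ can be of order $n^2$. The statistic cannot be that large, but it can grow much faster than the number of variables.

**Theorem 3.** *There is an absolute constant $K$ such that, under (R) and at every null distribution,*

$$\mathbb E\,\lambda_\infty\le Kn^{3/2}.$$

*Conversely, for $n=4r+1$ there are an acyclic digraph on $n$ nodes and a feedback edge whose generic limit is $\chi^2_1$, but for which, at $\Sigma=I$,*

$$\lambda_\infty\ge\big(\sqrt{2/\pi}-o_P(1)\big)\,r^{3/2}\qquad(r\to\infty).$$

*Proof.* The upper bound is proved in Appendix B.2. For the lower bound, take nodes $y_0,\dots,y_r$ and $a_s,b_s$, with edges

$$y_{s-1}\to a_s\to y_s,\qquad y_{s-1}\to b_s\to y_s,\qquad s=1,\dots,r.$$

Add $r$ inputs, each a parent of $y_1,\dots,y_r$, and test $y_r\to y_0$. The loop is not covered, so the generic limit is $\chi^2_1$.

At $\Sigma=I$, the variables $U_k=\sum_{p\in X}Z_{kp}^2$, $k\in C$, are independent $\chi^2_r$. A cycle may pass through either $a_s$ or $b_s$ for each $s$. Apply (4.5) and (4.6) to all $2^r$ cycles to get

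$$\lambda_\infty\ \ge\ \sum_{s=1}^r\big\{\max(U_{a_s},U_{b_s})-U_{y_s}\big\}-U'.$$

Here $U'\sim\chi^2_{7r+1}$ collects the coordinates of $T_0$ within $C$. The summands are independent with variance $\mathcal O(r)$ and mean $\frac12\mathbb E|U_{a_1}-U_{b_1}|\sim\sqrt{2r/\pi}$. Chebyshev's inequality finishes the proof. ∎

For these graphs, the limiting size of the $\chi^2_1$ test tends to one at any fixed nominal level.

### 4.4. Starting values for block-coordinate descent

The BCD update of Drton, Fox and Wang (2016) at a node $k\in C$ maximizes $\ell_C$ over row $k$ of $Q$. Let $\hat R_0$ be the null fit, obtained by regressing each node of $C$ on its parents.

**Proposition 2.** *Assume (R). If the loop is covered, then for all data $\hat R_0$ is a fixed point of the BCD updates for $G$ at the nodes of $C$. If the loop is not covered, then for almost all data it is not.*

*Proof.* As a function of one row $q$, $\ell_C$ equals $\log\langle q,x\rangle^2-qS_{W,W}q^T$ plus a constant, where $x$ is a vector of cofactors. This function is even and is strictly concave on each side of $\langle q,x\rangle=0$. An update therefore keeps the current row if and only if its gradient vanishes.

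At $\hat R_0$, only the derivative with respect to $Q_{1c}$ can be nonzero. Write $\hat\eta=\hat R_0Y_W$ for the standardized residuals and $\langle\cdot,\cdot\rangle_N$ for the empirical inner product. That derivative is

$$2\hat h_1-2\langle\hat\eta_1,Y_c\rangle_N. \tag{4.7}$$

Now $Y_c$ is $\sum_k\hat h_k\hat\eta_k$ plus a combination of inputs. In a covered loop, $\hat\eta_1$ is orthogonal to all inputs. It also lies in the span of the regressors of each $k\ge2$, so it is orthogonal to $\hat\eta_k$. Since $\langle\hat\eta_1,\hat\eta_1\rangle_N=1$, the derivative (4.7) vanishes.

If the loop is not covered, take a generic $R^0$ and $v\ne0$ as in the proof of Theorem 1. The gradient of $\ell_C$ on $\mathcal R$ at $R^0$ is affine in $S$ and vanishes at $S=\Sigma$. This affine map is onto because the Fisher information is nonsingular. Choose $S$ near $\Sigma$ so that the gradient annihilates $T_0$ but not $v$. Then $\hat R_0=R^0$, and $R^0$ is not critical in $\mathcal Q$. So (4.7) is a nonzero analytic function of $S$. ∎

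In case 2 of Theorem 1 we have $\mathcal M\ne\mathcal M_0$, and the likelihood ratio test is consistent against almost every alternative. Yet in exact arithmetic, BCD started at a converged null fit returns the statistic zero, however strong the feedback.

## 5. Further examples

### 5.1. Protein-signaling network

The loop tested by Drton, Fox and Wang (2016) has correlated errors, so (R) fails. Label PIP3, PLCg, PIP2, Raf, PKC and PKA by $1,\dots,6$. In their null graph, the edges with a head at these nodes are

$$1\to2\to3,\quad 2\to5\leftarrow3,\quad 5\to4\leftarrow6,\quad 1\leftrightarrow3,\quad1\leftrightarrow4,\quad3\leftrightarrow4.$$

The tested edge is $3\to1$. The other five nodes lie on no cycle and meet no bi-directed edge, so their equations cancel from $\lambda_N$.

**Proposition 3.** *In this example, $\lambda_N\xrightarrow{d}\chi^2_1$ at every null distribution.*

*Proof.* Let $\mathcal E$ be the model that keeps the equations for nodes $4,5,6$ and gives $(Y_1,Y_2,Y_3,\epsilon_4)$ an arbitrary positive definite covariance matrix $\Psi$, independently of $\epsilon_5$ and $\epsilon_6$. It contains both hypotheses.

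The parameters of $\mathcal E$ are smooth functions of $\Sigma$. Indeed, regressing $Y_5$ on $(Y_2,Y_3)$ yields $\epsilon_5$, and regressing $Y_4$ on $(\epsilon_5,Y_6)$ yields $\beta_{45}$ and $\beta_{46}$. Hence $\mathcal E$ is an embedded manifold.

The null model is the smooth hypersurface $\Psi_{24}=\Psi_{12}\Psi_{14}/\Psi_{11}$. This equation says that the residual $\epsilon_2$ of $Y_2$ given $Y_1$ is uncorrelated with $\epsilon_4$. One can then always choose $\beta_{32}$ to make $\epsilon_2$ uncorrelated with $\epsilon_3$.

For generic $\Psi$, put $\beta_{21}=\Psi_{24}/\Psi_{14}$, $\epsilon_2=Y_2-\beta_{21}Y_1$, and

$$\beta_{32}=\frac{\operatorname{Cov}(\epsilon_2,Y_3)}{\operatorname{Cov}(\epsilon_2,Y_2)},\qquad \beta_{13}=\frac{\operatorname{Cov}(\epsilon_2,Y_1)}{\operatorname{Cov}(\epsilon_2,Y_3)}.$$

Then $\epsilon_2$ is uncorrelated with $\epsilon_1,\epsilon_3,\epsilon_4$, and $\det(I-B)=\operatorname{Var}(\epsilon_2)/\operatorname{Cov}(\epsilon_2,Y_2)\ne0$. So the cyclic model is dense in $\mathcal E$. Thus $\lambda_N$ tests a smooth hypersurface within a manifold, and Wilks' theorem applies. ∎

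The model $\mathcal E$ is also obtained by adding $2\leftrightarrow4$ to the null graph. The test for feedback therefore coincides with a test for confounding between PLCg and Raf.

### 5.2. Two added edges

By Theorem 1, testing one edge is never anti-conservative at a generic null distribution. This fails for two edges. Let $G_0$ consist of $1\to2\to3$ and an isolated node $0$, and add $3\to1$ and $0\to1$.

Every null matrix $\Gamma_{C,C}$ is tridiagonal. Its two Cholesky factorizations give one representation $Q$ with first row proportional to $e_1$, and another with first row proportional to $e_3$. Differentiating at both shows that $T$ contains

$$T_0+\operatorname{span}\{e_{13},e_{10}\}\qquad\text{and}\qquad T_0+\operatorname{span}\{e_{13},e_{30}\}.$$

At every null distribution, $\lambda_\infty$ is thus at least the maximum of two distinct $\chi^2_2$ variables.

## 6. Discussion

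For a recursive loop, two features of the graph govern the test for feedback. The number $\nu$ of open pairs decides whether $\chi^2_1$ critical values are safe, and $\chi^2_\nu$ is always an asymptotically valid substitute. Coverage decides whether weak feedback is generically visible at first order. For covered loops, the score for the new edge vanishes identically at the null fit, so iterative fitting should start from a nonzero feedback coefficient.

We have not classified loops that meet bi-directed edges, and Proposition 3 relies on special features of its graph. In particular, we do not know whether the trichotomy of Theorem 1 persists for all bow-free acyclic null graphs.

## Appendix A. Proof of Lemma 3

The stated condition means the following. For each $p<c$, the children of $p$ in $C$ form an interval that starts at $\max(p,0)+1$, and this interval ends at $c$ if $p\le1$.

Assume this. If $p<k$ both lie in $\operatorname{fa}(l)$ and $k\in C$, then $p\to l$ and $k\le l$, so $p\to k$. Also, $c$ is adjacent to all of $\operatorname{fa}(1)$. Hence $\nu=0$.

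Conversely, let $\nu=0$. We show $k-1\to k$ by downward induction on $k=c,\dots,2$. Let $l\ge k$ be the smallest child of $k-1$ in $C$. If $l>k$, then $l-1\to l$ by induction. The parents $k-1$ and $l-1$ of $l$ must be adjacent, contradicting the minimality of $l$.

By the same adjacency argument, $p\to l$ with $l\ge2$ and $p<l-1$ implies $p\to l-1$. So the children of each $p$ form an interval with the required starting point. In particular, $\operatorname{pa}(1)=X$. As $F_1$ contains no open pair, every $p\le1$ is a parent of $c$. ∎

## Appendix B. Proofs of claims in Section 4

### B.1. Proof of Lemma 5

Say that an edge $k\to l$ of $G$ within $C$ *exposes* the open pairs $\{k,p\}$ with $p\in F_l$. Every open pair is exposed by some edge, and every directed path of $G_0$ within $C$ extends to a cycle through $c\to1$. By (4.5), we are done if one cycle exposes two open pairs.

This is so if $c\to1$ exposes a pair, because that edge lies on all these cycles. Assume that it does not.

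Let $D(l)$ be the set of open pairs exposed by edges on directed paths of $G_0$ from $1$ to $l$. It consists of the open pairs inside $\operatorname{pa}(l)$ together with the sets $D(k)$, $k\in\operatorname{pa}(l)\cap C$. Since $|D(c)|=\nu\ge2$, there is a smallest $l$ with $|D(l)|\ge2$.

*Case 1: some $k\in\operatorname{pa}(l)\cap C$ has $D(k)\ne\emptyset$.* Take the largest such $k$. No other parent of $l$ is then a child of $k$. If all of them were parents of $k$, we would have $D(l)=D(k)$, contrary to the choice of $l$. So $k\to l$ exposes a pair containing $k$. A path from $1$ to $k$ exposes a pair whose members are smaller than $k$. Together these give the required cycle.

*Case 2: all these sets $D(k)$ are empty.* Then $\operatorname{pa}(l)$ contains at least two open pairs. Let $k$ be the largest node in such a pair, say $\{k,p\}$, and note that $k\in C$. If $k$ lies in a second such pair, then $k\to l$ exposes both.

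Otherwise let $P\subseteq\operatorname{pa}(l)$ be another open pair. Each member of $P$ other than $p$ is adjacent to $k$, and hence a parent of $k$. Since $D(k)=\emptyset$, we have $P\not\subseteq\operatorname{pa}(k)$. Thus $P=\{k',p\}$ with $k'\to k$. If $p\in C$, the edge $p\to l$ exposes both pairs.

It remains to treat $p\in X$, in which case $k'\in C$. Take a cycle through $k'\to k\to l$. Rows $k$ and $l$ of its permutation matrix are $e_{k'}$ and $e_k$. Both $F_k$ and $F_l$ contain $k'$ and $k$, so we may rotate these two rows without leaving $\mathcal Q$. Row $l$ can thus be any unit vector in the span of $e_{k'}$ and $e_k$. Since $p\in F_l$, (4.4) shows that $T$ contains the span of $e_{k'p}$ and $e_{kp}$. ∎

### B.2. Proof of the upper bound in Theorem 3

Below, $K$ denotes absolute constants. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

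*(a) Coordinates.* Let $\tilde R$ be the lower triangular $W\times W$ matrix with positive diagonal and $\tilde R^T\tilde R=(\Sigma_{W,W})^{-1}$. Its rows in $C$ form $R^0$. Write $R\tilde R^{-1}=E+\Delta$ with $E=(0\ \ I_C)$.

The squared Fisher norm of $\Delta$ is $\|\Delta\|^2+\sum_k\Delta_{kk}^2$. So the entries $Z_{kp}$ are now independent, with variance $1$ for $p<k$, variance $\frac12$ for $p=k$, and variance $0$ for $p>k$.

Let $L_k=\{q\tilde R^{-1}: q\text{ is supported on }\operatorname{fa}(k)\}$, and let $P_k$ project onto the orthogonal complement of $L_k$ in $\operatorname{span}\{e_p:p\le k\}$. Since $e_k\in L_k$, the range of $P_k$ involves only coordinates $p<k$. Moreover,

$$\mathbb E\,d(Z,T_0)^2=|\mathcal I|=\sum_k\operatorname{rank}P_k.$$

Let $\mathcal P$ act on $C\times W$ matrices by annihilating row 1 and applying $P_k$ to row $k\ge2$. Define the orthogonal projection $\Pi_\theta\Delta=O_\theta^T\mathcal P(O_\theta\Delta)$. Put $\xi_\theta=\Pi_\theta E/\|\Pi_\theta E\|$, with $0/0=0$.

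If $E+\Delta$ represents a point of $\mathcal M$, Lemma 1 gives a $\theta$ with $\Pi_\theta(E+\Delta)=0$. For $t>0$, therefore,

$$\|Z-t\Delta\|^2\ge\|\Pi_\theta Z+t\Pi_\theta E\|^2\ge\|\Pi_\theta Z\|^2-\langle Z,\xi_\theta\rangle^2.$$

Every element of $T$ is a limit of such matrices $t\Delta$. Hence

$$d(Z,T)^2\ \ge\ \inf_\theta\|\Pi_\theta Z\|^2-\sup_\theta\langle Z,\xi_\theta\rangle^2. \tag{B.1}$$

*(b) The mean for fixed $\theta$.* Write $O=O_\theta$, and let $Z_l$ be row $l$ of $Z$. For $l\le k$,

$$\mathbb E\|Z_lP_k\|^2\ge\sum_{p<l}(P_k)_{pp}\ge\operatorname{rank}P_k-(k-l).$$

The matrix $(O_{kl}^2)$ is doubly stochastic, so

$$\sum_{k\ge2}\sum_lO_{kl}^2(k-l)=\sum_lO_{1l}^2(l-1)\le c.$$

The rows of $Z$ are independent and $\operatorname{rank}P_1\le n-c$. It follows that

$$\mathbb E\|\Pi_\theta Z\|^2=\sum_{k\ge2}\sum_{l\le k}O_{kl}^2\,\mathbb E\|Z_lP_k\|^2\ \ge\ |\mathcal I|-n. \tag{B.2}$$

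*(c) Fluctuations.* The matrix $O_\theta$ is a product of rotations in the planes $(1,k)$, and

$$O_\theta^T\,\partial O_\theta/\partial\theta_k=u_{k-1}^Te_k-e_k^Tu_{k-1}.$$

These matrices have disjoint supports and norm $\sqrt2$. Thus $\|O_\theta-O_{\theta'}\|\le\sqrt2\,|\theta-\theta'|$. Consequently, $\Pi_\theta-\Pi_{\theta'}$ has operator norm at most $3|\theta-\theta'|$ and Hilbert–Schmidt norm at most $3\sqrt n\,|\theta-\theta'|$.

Put $H_\theta=\mathbb E\|\Pi_\theta Z\|^2-\|\Pi_\theta Z\|^2$. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) gives

$$P\big(|H_\theta-H_{\theta'}|>K(\sqrt{nx}+x)\,|\theta-\theta'|\big)\le2e^{-x},\qquad x>0.$$

Chain from $\theta=0$ along the dyadic grids of $[-\pi,\pi]^{c-1}$. At level $s\ge1$ there are at most $e^{Kcs}$ links, each of length at most $K2^{-s}\sqrt c$. Since $\mathbb EH_0=0$ and $c\le n$, a union bound at each level yields

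$$\mathbb E\sup_\theta H_\theta\le K\sum_{s\ge1}2^{-s}\sqrt c\,\big(\sqrt{ncs}+cs\big)\le Kc\sqrt n. \tag{B.3}$$

*(d) The directions $\xi_\theta$.* For a fixed matrix $x$, $\langle x,\Pi_\theta E\rangle$ is a polynomial of degree at most $2c$ in the at most $2c$ variables $\cos\theta_k,\sin\theta_k$. By Warren's (1968) theorem, $j\ge2c$ such polynomials have at most $(Kj)^{2c}$ sign patterns. The half-spaces $\{x:\langle x,\xi_\theta\rangle>0\}$ therefore have VC dimension $D\le Kc\log c$.

Under any probability measure, a class of sets of VC dimension $D$ has $\varepsilon$-covering number at most $(2/\varepsilon)^{KD}$ for the measure of symmetric differences (Vershynin, 2018, Theorem 8.3.18). Under standard Gaussian measure, the distance between two half-spaces through the origin is the angle between their normals divided by $\pi$. So the vectors $\xi_\theta$ have Euclidean covering numbers at most $(K/\varepsilon)^{Kc\log c}$. Dudley's entropy bound in its tail form (Vershynin, 2018, Theorem 8.1.6) now gives

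$$\mathbb E\sup_\theta\langle Z,\xi_\theta\rangle^2\le Kc\log c. \tag{B.4}$$

Combining (2.1) with (B.1)–(B.4), we conclude that

$$\mathbb E\lambda_\infty\le n+Kc\sqrt n+Kc\log c\le Kn^{3/2}.\qquad∎$$
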